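\documentclass[a4paper,preprint,prl]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\out}{\mathrm{out}}
\newcommand{\claim}[2]{\medskip\noindent\textbf{#1.} \emph{#2}\medskip}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Computing with Hard Noise - Boolean Circuits that Tolerate Any Set of Inverted Gates up to a Global Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Circuits whose gates err afresh in every run cannot compute reliably above a critical noise level. We study the frozen version of this noise, in which the inputs are reliable but an unknown set of gates is permanently inverted, and show that it has no threshold if one global sign may be calibrated. Every Boolean function has a circuit of XOR and three-input AND gates that, whichever gates are inverted, computes either the function on all inputs or its negation on all inputs. The size is polynomial for functions with polynomial-size formulae or parity branching programs, and within a constant factor of the noiseless optimum for almost all functions. For one explicit function a nearly quadratic increase in size is unavoidable. Gates of algebraic degree two, such as NAND and three-input majority, cannot give this guarantee for functions of higher degree. Together with XOR they give it with probability arbitrarily close to one, for independent inversions at any rate below $1/2$. For bounded fan-in, any positive rate of transient noise restores a threshold.
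\end{abstract}
\maketitle

The components of a computer fail in two ways. Thermal fluctuations and radiation cause errors that differ from one run to the next, while production defects are fixed once the device has been made~\cite{Borkar}. The theory of reliable computation has concentrated on the first kind, and its central finding is a critical noise level beyond which no design can help. Here we ask whether that limit also binds a device whose errors are frozen.

The standard setting is due to von Neumann~\cite{VonNeumann}. A \emph{circuit} is an acyclic network of gates, each with at most $k$ arguments, fed by variables and constants; it is a \emph{formula} if no gate output is used twice. In every run, each gate inverts its output independently with probability $\epsilon$. For small $\epsilon$ every function can be computed with an error probability bounded away from $1/2$. Pippenger~\cite{Pippenger} showed that this fails for formulae at high noise, and Feder~\cite{Feder} extended the result to circuits with $k(1-2\epsilon)<1$. Evans and Schulman~\cite{ES99} proved that already for $k(1-2\epsilon)^2<1$ a reliably computed function depends on only a bounded number of variables. Exact thresholds for formulae were found for odd $k$~\cite{HW,ES03} and for $k=2$~\cite{EP,Unger}.

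Mozeika, Saad and Raymond~\cite{MSR09,MSR10} recovered the formula thresholds as phase transitions of random layered circuits, and Ref.~\cite{MSR09} closes by proposing the study of hard, or systematic, noise. We take \emph{hard noise} to be the frozen counterpart of von Neumann's: the set of inverted gates is drawn once and kept for all inputs. On any single input, hard and thermal noise have the same law, so they give the same magnetizations, error rates and thresholds. They differ in the correlations between inputs, and these decide whether a particular manufactured copy of the circuit is of use.

Faults in arbitrary positions have been studied in other models. The schemes that correct them limit their number, either in each layer~\cite{GS,Anshu} or, for short-circuit faults, along each path~\cite{KLM,BEGY}. Closest to our problem is the work of Genkin \emph{et al.}~\cite{Genkin}, who allow an arbitrary constant to be added to every wire. Their randomized circuits detect such tampering, or reduce it to a possibly random shift of the inputs and outputs, but do not recover the answer.

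In this Letter we show that any number of permanently inverted gates can be corrected, up to one sign common to all inputs. Some ambiguity of sign is unavoidable, since the output gate may itself be inverted, and a single run on an input with known answer removes it. The circuit is deterministic, has no reliable gate and is designed without knowledge of the defects. We then determine which gate sets containing XOR allow this, bound its cost from below, and show that a threshold returns as soon as thermal noise is added.

We write bits as elements of the field $\F$, so that the spin of a bit $b$ is $(-1)^b$, XOR is addition and AND is multiplication. The \emph{degree} of a Boolean function is that of its multilinear polynomial over $\F$. The sources of a circuit are the variables $x_1,\ldots,x_n$ and the constants $0,1$, all reliable. Gate $g$, designed to compute $\alpha_g$, sends to all its successors the bit
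\begin{equation}
w_g=\alpha_g(\text{arguments of }g)+u_g ,\label{eq:gate}
\end{equation}
where the \emph{defect pattern} $u=(u_g)$ does not depend on $x$. Sources and gate outputs are called \emph{signals}; they are functions of $(x,u)$. A function of $(x,u)$ is \emph{static} if it does not depend on $x$, and we write $P\simeq Q$ when $P+Q$ is static. These terms apply to vectors and matrices entry by entry.

A circuit with output gate $w_\out$ is \emph{immune} for $f$ if $w_\out\simeq f$, that is, if for some function $c$
\begin{equation}
w_\out(x,u)=f(x)+c(u)\qquad\text{for all $x$ and all $u$.}\label{eq:immune}
\end{equation}
Under hard noise of rate $\epsilon\le1/2$ the $u_g$ are independent and equal $1$ with probability $\epsilon$; we put $\theta=1-2\epsilon$. The \emph{yield} is the probability that the function $x\mapsto w_\out(x,u)$ equals $f$ or $f+1$. An immune circuit has yield one at every rate. Even without calibration it computes exactly $f$ with probability at least $\epsilon$, because the defect of the output gate flips $c$. There is no conflict with Ref.~\cite{ES99}, since $c(u)$ may be close to a fair coin.

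Say that a function $P(x,u)$ is \emph{realized} if some signal $W$ satisfies $W\simeq P$. One XOR gate realizes the sum of two realized functions. One three-input AND gate realizes the product of up to three \emph{signals}. The difficulty lies in the product of two \emph{realized functions}: if $W=P+C$ and $V=Q+C'$ with static $C,C'$, then $WV$ contains the input-dependent errors $CQ+PC'$. However, the product of the two offsets, $(W+P)(V+Q)=CC'$, is static. Expanding it gives, for scalars and for matrices,
\begin{equation}
PQ\simeq WQ+PV+WV .\label{eq:key}
\end{equation}
For example, take $W=x_1x_2+u_1$ and $V=x_3x_4+u_2$. Then
\[
Wx_3x_4+x_1x_2V+WV=x_1x_2x_3x_4+u_1u_2 .
\]
Each term on the left is a single gate, and the defects of these gates and of the two XOR gates only add a static bit. Seven gates thus form an immune four-input AND.

Cancellations of this kind are familiar from Beaver's multiplication of masked values~\cite{Beaver} and from computation in registers with unknown contents~\cite{BC,Catalytic}, where the operations that do the cancelling are exact. Here each of those operations brings a new unknown offset. The regress ends because the identity~(\ref{eq:key}) shortens products of arbitrary signals, including those it has just introduced.

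\claim{Lemma}{Let $M_1,\ldots,M_L$ be $d\times d$ matrices whose entries are signals of a circuit. All entries of $M_1\cdots M_L$ can be realized by adding $O(d^4L^2)$ XOR and three-input AND gates.}

\pf Let $\tau(L)$ be the least number of added gates that suffices for all products of at most $L$ factors, in all circuits. For $L\le3$ each entry is a sum of at most $d^2$ products of at most three signals, so $\tau(3)\le2d^4$.

For $L\ge4$ let $P$ be the product of the first $\lfloor L/2\rfloor$ factors and $Q$ that of the rest. By induction, construct matrices of signals $W\simeq P$ and $V\simeq Q$. In the enlarged circuit, $WQ$ and $PV$ are products of at most $\lceil L/2\rceil+1<L$ matrices of signals, so induction realizes them too. Realize $WV$ directly and add the three results. By Eq.~(\ref{eq:key}) this realizes $PQ$, and
\[
\tau(L)\le4\,\tau(\lceil L/2\rceil+1)+4d^4 .
\]
Each step replaces $L-3$ by $\lfloor(L-3)/2\rfloor$. The recursion therefore has depth at most $1+\log_2L$, which gives $\tau(L)=O(d^4L^2)$. \epf

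\claim{Theorem 1}{Every Boolean function $f$ of $n$ variables has an immune circuit of $O(2^n/n)$ XOR and three-input AND gates. If $f$ is an entry of a product of $L$ matrices of order $d$ over $\F$, with entries of the form $0$, $1$, $x_i$ or $1+x_i$, then $O(d^4L^2)$ such gates suffice.}

\pf For the second statement write each factor as $A+B$, where $A$ is constant and the entries of $B$ are variables or $0$. Since
\[
\begin{pmatrix}A&B\\0&0\end{pmatrix}\begin{pmatrix}I&0\\I&0\end{pmatrix}=\begin{pmatrix}A+B&0\\0&0\end{pmatrix},
\]
$f$ is an entry of a product of $2L$ matrices of sources of order $2d$, and the Lemma applies.

For the first statement we may assume that $n$ is large and even. Put $N=2^{n/2}$, and let $a$ and $b$ be the column vectors of all $N$ monomials in the first and second half of the variables. Then $f=a^{T}Fb$ for a constant matrix $F$. Following Lupanov~\cite{Lupanov}, cut $F$ into $O(N/n)$ strips of at most $s=\lfloor n/4\rfloor$ columns and group the rows that agree within a strip. This writes $F$ as a sum of all-ones rectangles. In each strip their heights sum to at most $N$ and their widths to at most $s2^s\le N$, so all heights and widths sum to $O(N^2/n)$.

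The product of a sum of $t$ signals and a sum of $t'$ signals is realized with $O(t+t')$ gates: realize the two sums and expand the right side of Eq.~(\ref{eq:key}) into $t+t'+1$ products of two signals. Working rectangle by rectangle, we can therefore realize $W^{T}FV$, as well as $FV$ and $F^{T}W$, with $O(N^2/n)$ gates for any vectors of signals $W,V$.

Now use the Lemma with $d=1$ to obtain vectors of signals $W\simeq a$ and $V\simeq b$ with $O(Nn^2)$ gates. Then construct $V'\simeq FV$ and $W'\simeq F^{T}W$. The expression
\[
(a+W)^{T}F(b+V)+(a+W)^{T}(FV+V')+(F^{T}W+W')^{T}(b+V)
\]
is static, because every bracket is. Expanding it gives
\[
f\simeq W^{T}FV+(a+W)^{T}V'+W'^{T}(b+V).
\]
The first term costs $O(N^2/n)$ gates. The others form a sum of $4N$ products of at most $n/2+1$ signals, which costs $O(Nn^2)$ gates by the Lemma. \epf

Almost all Boolean functions need $\Omega(2^n/n)$ gates of bounded fan-in even without noise~\cite{Shannon}. For a typical function, immunity to \emph{every} defect pattern thus costs only a constant factor, as does protection against weak thermal noise~\cite{Pippenger85}. Matrix products with polynomial $d$ and $L$ are the polynomial-size parity branching programs. They define the class $\oplus\mathrm{L}/\mathrm{poly}$, which contains everything computable in logarithmic space and all functions with polynomial-size formulae~\cite{Barrington}.

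We turn to the dependence on the type of gate. The NAND and MAJ-3 gates of Ref.~\cite{MSR09} have degree two, the latter being $y_1y_2+y_2y_3+y_1y_3$. The majority gates of odd fan-in $k\ge5$ have degree at least three. In the presence of XOR, this distinction decides whether immunity is possible.

\claim{Theorem 2}{Let $\mathcal B$ be a finite set of gates that contains the two-input XOR, and let $\Delta\ge2$ be the largest degree of a gate in $\mathcal B$.
(a) If $\Delta\ge3$, Theorem 1 holds for circuits over $\mathcal B$, with constants depending on $\mathcal B$.
(b) If $\Delta=2$, a function has an immune circuit over $\mathcal B$ if and only if its degree is at most two.
(c) In either case, let $\epsilon<1/2$ and $0<\delta<1$. If $f$ has an immune circuit of $S$ XOR and three-input AND gates, then it has a circuit over $\mathcal B$ with yield at least $1-\delta$ at rate $\epsilon$. Its size is $O(S\log^2(2S/\delta))$, with a constant depending on $\mathcal B$ and $\epsilon$.}

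\pf We first realize the product of $j\le\Delta$ signals $y_1,\ldots,y_j$. Take a gate $\alpha\in\mathcal B$ whose polynomial contains, after relabelling, the monomial $z_1\cdots z_\Delta$, and set its other arguments to $0$. Sum $2^\Delta$ copies of $\alpha$, one for each choice of $z_i\in\{0,y_i\}$ for $i\le j$ and $z_i\in\{0,1\}$ for $j<i\le\Delta$. A monomial that omits some $z_i$ cancels in pairs. The output of this block is therefore $y_1\cdots y_j$ plus the sum of the defects of its gates.

For $j=3$ the block acts as a three-input AND gate that is either sound or inverted. Substituting it into an immune circuit preserves immunity, which proves (a). For $j=2$, summing blocks gives immune circuits for all functions of degree at most two.

For the converse in (b), let $f$ have degree at least three and list the gates of a circuit in topological order. We construct nonempty sets $U_j$ of defect patterns on the first $j$ gates. Among the functions on $\F^n\times U_j$, let $\mathcal C_j$ be the static ones, $\mathcal L_j$ the linear span of the sources and the first $j$ gate outputs, and $\mathcal Q_j\supseteq\mathcal L_j$ the span of products of two elements of $\mathcal L_j$. We maintain
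\begin{equation}
\mathcal L_j\cap\mathcal C_j=\{0,1\},\qquad f\notin\mathcal Q_j+\mathcal C_j .\label{eq:inv}
\end{equation}
Both hold for $j=0$, when $U_0$ contains only the empty pattern. The next gate outputs $w=q+u'$, where $u'$ is its defect and $q\in\mathcal Q_j$ because the gate has degree at most two.

If $q=v+c$ with $v\in\mathcal L_j$ and $c\in\mathcal C_j$, extend each $u\in U_j$ by $u'=c(u)$. Then $w=v$ and the three spaces are unchanged. Otherwise take $U_{j+1}=U_j\times\F$. No function $w+v$ with $v\in\mathcal L_j$ is static, as setting $u'=0$ shows, so the first condition persists. Suppose that the second fails. Since $w^2=w$, we can write
\[
f=wv+r+c,\qquad v\in\mathcal L_j,\quad r\in\mathcal Q_j,\quad c\in\mathcal C_{j+1}.
\]
Adding this equation at $u'=0$ and at $u'=1$ shows that $v$ is static, hence identically $0$ or $1$. The equation at $u'=0$ then puts $f$ in $\mathcal Q_j+\mathcal C_j$, a contradiction. Thus Eq.~(\ref{eq:inv}) holds after the last gate, when $w_\out\in\mathcal L_j$, and $w_\out+f$ is not static.

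For (c) we replace each three-input AND gate, with arguments $y,p,q$, by a block that measures its own offset. The two-argument block above gives a signal $h=pq+e$ with $e$ static, and $ypq=yh+ye$. It remains to realize $ye$. For odd $m$, build $m$ further copies $h_1,\ldots,h_m$ of $h$ and let $t_i$ be the output of an XOR gate on $h$ and $h_i$. The term $pq$ cancels, so $t_i$ is static. It equals $e$ plus a sum of $\kappa$ defects, where $\kappa$ depends only on $\mathcal B$ and different $i$ use disjoint sets of gates. By Hoeffding's inequality, the majority $\mu$ of the $t_i$ differs from $e$ with probability at most $\exp(-m\theta^{2\kappa}/2)$.

We do not compute $\mu$ on a wire, where a final inversion would spoil it, but realize $y\mu$ directly. Start from $y_{0,0}=y$, read $y_{i,r}$ as $0$ unless $0\le r\le i$, and construct signals
\[
y_{i,r}\simeq y_{i-1,r}+t_i\,(y_{i-1,r}+y_{i-1,r-1}),\qquad 1\le i\le m,\quad 0\le r\le i.
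\]
Multiplication by the static signal $t_i$ preserves $\simeq$, so each step needs only a bounded number of gates. By induction, $y_{i,r}$ realizes $y$ times the indicator that exactly $r$ of $t_1,\ldots,t_i$ equal $1$. Hence $\sum_{r>m/2}y_{m,r}\simeq y\mu$. Adding $yh$, we obtain a block of $O(m^2)$ gates whose output is $ypq+y(e+\mu)$ plus a function of its own defects.

Choose $m=O(\theta^{-2\kappa}\log(2S/\delta))$ so that $\mu=e$ in all blocks with probability at least $1-\delta$. This event depends only on the defects. When it occurs, the new circuit behaves on all inputs as the original one with some fixed defect pattern, and so computes $f$ or $f+1$. \epf

In particular, two-input gates already give every function with yield arbitrarily close to one at any rate $\epsilon<1/2$. Under thermal noise, circuits of such gates fail above $\epsilon=(1-1/\sqrt2)/2\approx0.146$~\cite{ES99}.

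Although immunity is cheap for typical functions, it can be expensive for simple ones. Let $T$ be a table of $N=2^b$ bits indexed by $\F^b$, let $m=\lfloor N/b\rfloor$, and consider the following variant of Andreev's function:
\begin{equation}
f(T,y_1,\ldots,y_m)=T[y_1+\cdots+y_m],\qquad y_j\in\F^b .\label{eq:table}
\end{equation}
It has $n=N+mb\le2N$ variables, and $O(n)$ noiseless gates suffice to add the $y_j$ and select the entry.

\claim{Theorem 3}{An immune circuit of fan-in at most $k$ for the function~(\ref{eq:table}) has at least $m(N-1)/k^2$ gates. For fixed $k$ this is $\Omega(n^2/\log n)$.}

\pf We count subfunctions, following Ne\v{c}iporuk~\cite{Nechiporuk} and the use of his method by Ball \emph{et al.}~\cite{Ball}. Fix one block $y=y_j$, set the other blocks to $0$, and let $G$ be the set of gates that read a variable of $y$. For a table $T$, call the defect-free run with $y=0$ the reference run. For each value of $y$ define a pattern $u^{T,y}$ supported on $G$: a gate is inverted if its value changes when the block is changed from $0$ to $y$ and its other arguments keep their reference values.

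With these defects and input $y$, every gate reproduces its reference output, by induction along the circuit. Equation~(\ref{eq:immune}) gives
\[
T[y]=T[0]+c(0)+c(u^{T,y}).
\]
The map $y\mapsto u^{T,y}$ is determined by the reference values of the at most $k|G|$ arguments of the gates in $G$. These bits and $T[0]$ therefore determine the whole table, so $N\le k|G|+1$. Summing over the $m$ blocks counts each gate at most $k$ times. \epf

We do not know whether every polynomial-size circuit has an immune version of polynomial size. A positive answer would have a strong consequence in cryptography. For fixed $x$, Eq.~(\ref{eq:gate}) is a bijection between the gate values $w$ and the patterns $u$, in which each $u_g$ depends on at most $k+1$ bits of $(x,w)$. If $w$ is drawn uniformly subject to $w_\out=0$, then by Eq.~(\ref{eq:immune}) $u$ is uniform on $\{u:c(u)=f(x)\}$. It reveals $f(x)$ and nothing else about $x$. An immune circuit is thus a perfect randomized encoding of $f$ with constant locality~\cite{IK,AIK}. Such encodings of polynomial size are known for $\oplus\mathrm{L}/\mathrm{poly}$~\cite{AIK}, the class reached in Theorem 1. To our knowledge their existence for all polynomial-size circuits remains open.

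Finally, we let the two kinds of noise act together. On top of hard noise of rate $\epsilon$, each gate is now inverted independently in each run with probability $\nu$. Feder's bound then returns, however small $\nu$ is and even if the sign is calibrated with full knowledge of the defects.

\claim{Theorem 4}{Let $0<\epsilon\le1/2$ satisfy $k(1-2\epsilon)<1$, and let $0<\nu\le1/2$ and $\gamma>0$. Suppose that a circuit of fan-in at most $k$ and a calibration bit $\sigma(u)$ satisfy $\Pr[w_\out+\sigma(u)=f(x)]\ge1/2+\gamma$ for every $x$, the probability being over both noises. Then the number of variables on which $f$ depends is bounded in terms of $k,\epsilon,\nu$ and $\gamma$.}

\pf We combine a percolation argument, as in Refs.~\cite{ES99,PW}, with the Walsh expansion used for noise sensitivity~\cite{BKS}. Generate $u$ by marking each gate independently with probability $1-\theta$, giving marked gates fair random defects and the others none. Condition on the marks and on the thermal errors of the unmarked gates. The output spin is then a function $\Phi_x(v)$ of the total errors $v$ at the marked gates. With $s=(-1)^{\sigma}$,
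\begin{equation}
\bigl\langle(-1)^{w_\out+\sigma}\bigr\rangle=\sum_A(1-2\nu)^{|A|}\,\hat s(A)\,\hat\Phi_x(A),\label{eq:walsh}
\end{equation}
where $A$ runs over sets of marked gates and hats denote Walsh coefficients. Choose an integer $D\ge1$ with $(1-2\nu)^D\le\gamma$. By the Parseval identity and the Cauchy--Schwarz inequality, the terms with $|A|>D$ contribute at most $\gamma$ in absolute value.

Changing variables from $v$ to the outputs of the marked gates, which is a bijection, gives
\[
\hat\Phi_x(A)=\Bigl\langle(-1)^{\,w_\out+\sum_{g\in A}(w_g+\alpha_g)}\Bigr\rangle .
\]
Here the marked outputs are independent fair bits, and $w_\out$ and the $\alpha_g$ are expressed in terms of them and of $x$ through the unmarked gates. Attach a terminal after the output gate. Say that a variable or marked gate \emph{feeds} $A$ if a nonempty directed path with no marked interior gate leads from it to the terminal or to a gate of $A$. If some $g\in A$ does not feed $A$, averaging over $w_g$ makes the coefficient vanish for all $x$. If $x_i$ does not feed $A$, the coefficient is independent of $x_i$. Joining feeding paths, we see that the terms with $|A|\le D$ can depend on $x_i$ only if some path from $x_i$ to the terminal has at most $D$ marked gates. Let $p_i$ be the probability that such a path exists.

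Choose $z>0$ with $k(\theta+z)<1$. At most $k^\ell$ paths lead from the sources to the terminal through exactly $\ell$ gates. By Markov's inequality, each has at most $D$ marks with probability at most $z^{-D}(\theta+z)^\ell$. Hence
\[
\sum_ip_i\le\frac{z^{-D}}{1-k(\theta+z)} .
\]
If $f$ depends on $x_i$, take two inputs that differ only in $x_i$ and have different values of $f$. Once the conditioning is removed, their averages~(\ref{eq:walsh}) differ by at least $4\gamma$ by hypothesis, and by at most $2p_i+2\gamma$ by the argument above. Thus $p_i\ge\gamma$, which bounds the number of such variables. \epf

Hard and thermal noise cannot be told apart on a single input, yet they place very different limits on computation. Frozen inversions, in any number and position, can be collected into one bit, while transient ones impose a threshold. Theorems 1 and 4 show that the limit $\nu\to0$ between these regimes is singular. The construction uses the fact that an inverted gate shows the same error to all its successors on every input; it does not cover gates stuck at a constant or faults on individual wires. Two questions remain open: whether NAND or majority gates without XOR have a threshold for hard noise, and whether immune circuits of polynomial size reach beyond parity branching programs.

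\begin{thebibliography}{99}

\bibitem{Borkar} S.~Borkar, IEEE Micro \textbf{25}, 10 (2005).

\bibitem{VonNeumann} J.~von Neumann, in \emph{Automata Studies} (Princeton University Press, Princeton, NJ, 1956), p.~43.

\bibitem{Pippenger} N.~Pippenger, IEEE Trans. Inf. Theory \textbf{34}, 194 (1988).

\bibitem{Feder} T.~Feder, IEEE Trans. Inf. Theory \textbf{35}, 569 (1989).

\bibitem{ES99} W.~Evans and L.~Schulman, IEEE Trans. Inf. Theory \textbf{45}, 2367 (1999).

\bibitem{HW} B.~Hajek and T.~Weller, IEEE Trans. Inf. Theory \textbf{37}, 388 (1991).

\bibitem{ES03} W.~Evans and L.~Schulman, IEEE Trans. Inf. Theory \textbf{49}, 3094 (2003).

\bibitem{EP} W.~Evans and N.~Pippenger, IEEE Trans. Inf. Theory \textbf{44}, 1299 (1998).

\bibitem{Unger} F.~Unger, \emph{Noise threshold for universality of 2-input gates}, arXiv:0711.0351.

\bibitem{MSR09} A.~Mozeika, D.~Saad, and J.~Raymond, \emph{Computing with Noise - Phase Transitions in Boolean Formulas}, arXiv:0908.3981.

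\bibitem{MSR10} A.~Mozeika, D.~Saad, and J.~Raymond, \emph{Noisy Random Boolean Formulae - a Statistical Physics Perspective}, arXiv:1003.3806.

\bibitem{GS} A.~G\'al and M.~Szegedy, \emph{Fault tolerant circuits and probabilistically checkable proofs}, in Proc. Structure in Complexity Theory (1995).

\bibitem{Anshu} A.~Anshu, N.~P. Breuckmann, L.~Golowich, Q.~T. Nguyen, and U.~Vazirani, \emph{Classical Adversarial Fault-Tolerance and PCPs}, arXiv:2608.16860.

\bibitem{KLM} D.~Kleitman, T.~Leighton, and Y.~Ma, J. Comput. Syst. Sci. \textbf{55}, 385 (1997).

\bibitem{BEGY} M.~Braverman, K.~Efremenko, R.~Gelles, and M.~A. Yitayew, \emph{Optimal Short-Circuit Resilient Formulas}, arXiv:1807.05014.

\bibitem{Genkin} D.~Genkin, Y.~Ishai, M.~M. Prabhakaran, A.~Sahai, and E.~Tromer, \emph{Circuits Resilient to Additive Attacks with Applications to Secure Computation}, in Proc. STOC (2014); Cryptology ePrint 2015/154.

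\bibitem{Beaver} D.~Beaver, \emph{Efficient multiparty protocols using circuit randomization}, in Proc. CRYPTO (1991).

\bibitem{BC} M.~Ben-Or and R.~Cleve, SIAM J. Comput. \textbf{21}, 54 (1992).

\bibitem{Catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman, \emph{Computing with a full memory: catalytic space}, in Proc. STOC (2014).

\bibitem{Lupanov} O.~B. Lupanov, Dokl. Akad. Nauk SSSR \textbf{111}, 1171 (1956).

\bibitem{Shannon} C.~E. Shannon, Bell Syst. Tech. J. \textbf{28}, 59 (1949).

\bibitem{Pippenger85} N.~Pippenger, \emph{On networks of noisy gates}, in Proc. FOCS (1985).

\bibitem{Barrington} D.~A. Barrington, J. Comput. Syst. Sci. \textbf{38}, 150 (1989).

\bibitem{Nechiporuk} E.~I. Ne\v{c}iporuk, Sov. Math. Dokl. \textbf{7}, 999 (1966).

\bibitem{Ball} M.~Ball, J.~Holmgren, Y.~Ishai, T.~Liu, and T.~Malkin, \emph{On the complexity of decomposable randomized encodings, or: how friendly can a garbling-friendly PRF be?}, in Proc. ITCS (2020).

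\bibitem{IK} Y.~Ishai and E.~Kushilevitz, \emph{Randomizing polynomials: a new representation with applications to round-efficient secure computation}, in Proc. FOCS (2000).

\bibitem{AIK} B.~Applebaum, Y.~Ishai, and E.~Kushilevitz, SIAM J. Comput. \textbf{36}, 845 (2006).

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, \emph{Strong data-processing inequalities for channels and Bayesian networks}, in \emph{Convexity and Concentration} (Springer, New York, 2017).

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm, Publ. Math. IH\'ES \textbf{90}, 5 (1999).

\end{thebibliography}

\end{document}
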